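# The Limits of Curvature Calibration: Manifold Dimension Estimation Near a Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** CA-PCA estimates the dimension of a manifold from local PCA eigenvalues that have been corrected for curvature. Its authors saw it do well on manifolds with boundary and asked whether this is a coincidence. We study how much curvature it, and any improvement of it, can tolerate there. Consider noiseless uniform samples from a neighborhood of radius one on a manifold of large dimension $d$, where the manifold and its boundary have curvature at most $\kappa$. In the worst case and up to constants, CA-PCA with exact eigenvalues tolerates $\kappa=d^{-1/2}$, and the best function of the covariance matrix tolerates $\kappa=d^{-1/4}$. Our main result is that no estimator using polynomially many neighbors tolerates $\kappa=d^{-3/16}\log d$. In codimension at most $\sqrt d$ this exponent is sharp, and a test based on third moments attains it. The construction also gives nearly round convex bodies and convex hypersurfaces that cannot be told apart from $\exp(d^{1/3}/\log d)$ uniform points.

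## 1. Introduction

A local estimator of intrinsic dimension looks at the nearest neighbors of a data point and decides how many directions they fill. Local principal component analysis (PCA) does this by counting large covariance eigenvalues [8]. In dimension $d$, halving the radius of a neighborhood while keeping the number of neighbors costs about $2^d$ times as much data. It therefore matters how large, and hence how curved, a neighborhood an estimator can use.

Gilbert and O'Neill [9] proposed comparing the eigenvalues with those of a quadratic embedding instead of a flat ball. Their estimator, CA-PCA, was derived for manifolds without boundary, but it also outperformed its competitors on examples with boundary. They left the explanation open. In high dimension this case is far from exceptional: all but a fraction $e^{-x}$ of the unit ball lies within distance $x/d$ of its boundary.

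Most earlier work on boundaries keeps $d$ fixed. Boundary bias in dimension estimation is discussed in [4], and Wu and Wu [16] expand the local covariance matrix near a boundary as the radius shrinks. Aamari, Aaron and Levrard [1] obtain minimax rates for manifolds with boundary of known dimension. Their local PCA step uses a radius at most $d^{-1/2}$ times the reach. The boundary detector of [10] reads a local dimension from eigenvalue ratios. Without boundary, Lim, Oberhauser and Nanda [13] give explicit sufficient radii for local PCA, and Bi and Lafaye de Micheaux [3] account for curvature by regression. Kim, Rinaldo and Wasserman [11] prove minimax bounds for dimension estimation as the sample size grows. We know of no earlier result that gives the order, in $d$, of the curvature that can be tolerated near a boundary.

*The phenomenon behind our results is that a curved boundary squeezes a neighborhood into a thin layer, which a curved manifold of one dimension less can imitate.* For uniform noiseless sampling and large $d$, we obtain the following worst-case thresholds. Curvature is measured in units of the neighborhood radius.

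| Estimator | Succeeds if | Can fail if |
|---|---|---|
| CA-PCA, exact eigenvalues | $\kappa\le cd^{-1/2}$ | $\kappa\ge 2d^{-1/2}$ |
| Best function of the covariance matrix | $\kappa\le cd^{-1/4}$ | $\kappa\ge Cd^{-1/4}$ |
| Best function of polynomially many neighbors | $\kappa\le cd^{-3/16}$, codimension $\le\sqrt d$ | $\kappa\ge d^{-3/16}\log d$ |

Unadjusted PCA fails even on a flat half-ball, so the advantage seen in [9] is real in large dimension. It comes down to the inequality $\pi>3$.

Here is a heuristic for the exponents. A tangent coordinate ordinarily has spread $d^{-1/2}$. A boundary that bends inward by $\kappa$ reduces the spread of one coordinate to $(\kappa d)^{-1}$, which is noticeable once $\kappa\approx d^{-1/2}$. A curved hypersurface can have normal spread $\omega=\kappa d^{-1/2}$, which matches the layer when $\kappa\approx d^{-1/4}$. The layer has an exponential profile, however, with third central moment of order $(\kappa d)^{-3}$. Curvature can create or cancel a third moment of order only $\kappa^2\omega^3$. These agree when $\kappa\approx d^{-3/16}$.

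Our lower bound follows a strategy that Eldan [6] used for the volume of convex bodies: build two random sets whose samples are nearly independent and whose averaged densities agree. The new task is to do this across dimensions, with the least possible curvature. Our upper bound uses an inequality in the spirit of Chatterjee's second order Poincaré inequalities [5], which we prove by stochastic localization [7].

Section 2 sets up the problem. Section 3 states the results, describes the estimators and proves the main lower bound. Section 4 constructs the remaining examples, and Section 5 concludes. The moment calculations are in Appendix A.

## 2. Background and Problem Setup

Suppose data are drawn uniformly from a manifold. Given the distance $r$ from a base point to its $(k+1)$-st nearest neighbor, the $k$ nearer points are independent and uniform on the part of the manifold within distance $r$. We move the base point to the origin and rescale so that $r=1$. This multiplies curvature by $r$. As in [9], we describe the result as a graph. Write $\mathbb B^D$ for the unit ball of $\mathbb R^D$, and measure derivatives in operator norm.

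**Definition 2.1.** The class $\mathcal N(d,D,\kappa)$ consists of the sets that, in suitable orthonormal coordinates, have the form
$$U=\{(y,t,F(y,t)):\ y\in\mathbb R^{d-1},\ t\ge b(y)\}\cap\mathbb B^D .$$
Here $F:\mathbb R^d\to\mathbb R^{D-d}$ and $b:\mathbb R^{d-1}\to\mathbb R$ are $C^2$, and
$$F(0)=0,\quad DF(0)=0,\quad b(0)\le0,\quad \nabla b(0)=0,\quad \|D^2F\|,\ \|D^2b\|\le\kappa .$$

Taking $b\equiv-2$ gives a manifold without boundary. We let $X$ be uniform on $U$ with respect to $d$-dimensional volume, and let $\lambda=(\lambda_1\ge\dots\ge\lambda_D)$ be the eigenvalues of its covariance matrix.

Let $\lambda(m,D)$ have its first $m$ entries equal to $1/(m+2)$ and the rest zero. The rule called PCA in [9], and credited there to [13], returns the $m$ minimizing $|\lambda-\lambda(m,D)|$. CA-PCA returns the $m$ minimizing
$$E(m)=|\lambda^{(m)}-\lambda(m,D)|+2T_m,\qquad T_m=\sum_{j>m}\lambda_j, \tag{2.1}$$
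where $\lambda_i^{(m)}=\lambda_i+\frac{3m+4}{m(m+4)}T_m$ for $i\le m$ and $\lambda^{(m)}_i=0$ otherwise.

Throughout, $c$ and $C$ are positive absolute constants, $d$ is sufficiently large, and $n=d-1$ unless stated otherwise. We write $\operatorname{sd}$ for standard deviation and $\mathrm m_3(Y)=\mathbb E(Y-\mathbb EY)^3$. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$, and $H=\varphi/\bar\Phi$.

We use two standard facts (see [2]).

* Suppose a density $e^{-V}$ on Euclidean space, an interval or a sphere satisfies $\mathrm{Ric}+D^2V\ge\rho>0$. Then $\operatorname{Var}f\le\rho^{-1}\mathbb E|\nabla f|^2$, and $A$-Lipschitz functions satisfy $\|f-\mathbb Ef\|_p\le CA\sqrt{p/\rho}$ for $p\ge1$.
* A log-concave real random variable $s$ satisfies $\|s-\mathbb Es\|_p\le Cp\operatorname{sd}(s)$.

## 3. Main Results and Proposed Method

### 3.1. The Limits of Calibration

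**Theorem 3.1.** *Let $0<\kappa\le1$, $k\ge1$ and $L=\log(kd)$. Suppose that*
$$L^{9/2}(\log L)^{5/2}\le c\,\kappa^8d^{3/2}. \tag{3.1}$$
*Then there are random sets $U_0\in\mathcal N(d-1,d,\kappa)$ and $U_1\in\mathcal N(d,d,\kappa)$ with the following property. Draw $U_i$, and then draw $k$ independent uniform points from it. The laws of these points for $i=0$ and $i=1$ are within total variation distance $1/d$.*

Under (3.1), every estimator based on $k$ neighbors therefore errs with probability at least $\frac12-\frac1{2d}$ on some set in one of the two classes. If $\kappa\ge d^{-3/16}\log d$, this covers every polynomial $k$. If $\kappa=d^{-\gamma}$ with $0\le\gamma<3/16$, it covers $\log k\le d^{1/3-16\gamma/9-o(1)}$.

The next result applies to a whole data set, and so also to estimators that average over base points.

**Theorem 3.2.** *Fix $\delta>0$ and let $d\ge d_0(\delta)$. There are a random convex body and a random closed convex hypersurface in $\mathbb R^d$, both with radial function within $\delta$ of $1$ in $C^2$, whose uniform samples of size $\lfloor\exp(d^{1/3}/\log d)\rfloor$ have laws within total variation distance $1/d$.*

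For the covariance matrix the obstruction comes sooner, and no number of neighbors removes it.

**Theorem 3.3.** *There are $U_0\in\mathcal N(d-1,d,Cd^{-1/4})$ and $U_1\in\mathcal N(d,d,Cd^{-1/4})$ with exactly the same covariance matrix.*

The two existing rules fail sooner still.

**Proposition 3.4.** *Apply PCA and CA-PCA to the exact eigenvalues.*

1. *PCA does not return $d$ on the flat half-ball.*
2. *CA-PCA returns $d$ on every set in $\mathcal N(d,D,cd^{-1/2})$, for every $D$.*
3. *CA-PCA does not return $d$ on some set in $\mathcal N(d,d,2d^{-1/2})$.*

### 3.2. Proposed Method

The following two estimators show that Theorems 3.1 and 3.3 have the right exponents. Neither needs to know $d$ or $\kappa$.

> **Algorithm 1.** Input: $k$ neighbors in $\mathbb R^D$, rescaled to radius one.
>
> 1. Compute the eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_D$ of the empirical covariance matrix.
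> 2. Let $\hat d_2=\#\{j:\hat\lambda_j\ge\hat\lambda_1^{3/2}\}$.
> 3. Call a unit vector $e$ *quiet* if, under the empirical distribution, $\operatorname{sd}\langle e,X\rangle\le\hat\lambda_1^{11/16}$ and $|\mathrm m_3\langle e,X\rangle|\le\hat\lambda_1^{39/16}$.
> 4. Let $\hat d_3$ be the least codimension of a subspace all of whose unit vectors are quiet.

**Theorem 3.5.** *Let $U\in\mathcal N(d,D,\kappa)$ and $k\ge d^6$. With probability at least $1-1/d$:*

1. *if $\kappa\le cd^{-1/4}$, then $\hat d_2=d$;*
2. *if $\kappa\le cd^{-3/16}$ and $D-d\le\sqrt d$, then $\hat d_3=d$.*

We have not optimized $k$, and we do not claim that step 4 can be done efficiently. The proof rests on the following description of the second and third moments, proved in Appendix A. Split a vector as $e=(e_y,e_t,e_N)$ according to the coordinates of Definition 2.1.

**Proposition 3.6.** *Let $U\in\mathcal N(d,D,\kappa)$ with $d^{-1/3}\le\kappa\le d^{-1/6}$. Put*
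$$\omega=\frac{\kappa}{\sqrt d},\qquad \eta=\kappa^2+\frac{1+\kappa^2\min(D-d,d)}{\sqrt d},$$
*and suppose $\eta\le c$. There are a real random variable $s$, with standard deviation $\varsigma$, and a linear functional $\alpha$ such that the following hold for every unit vector $e$. Here $\sigma_e=|e_y|/\sqrt d+|e_t|\varsigma+\omega$.*

1. *$c/(\kappa d)\le\varsigma\le C/\sqrt d$. If $\varsigma\le c/\sqrt d$, then $|\mathrm m_3(s)|\ge\varsigma^3$.*
2. *$|\alpha(e)-e_t|\le C\kappa$ and $c\sigma_e\le\operatorname{sd}\langle e,X\rangle+\omega\le C\sigma_e$.*
3. *$|\mathrm m_3\langle e,X\rangle-\alpha(e)^3\mathrm m_3(s)|\le C\sigma_e^2\big(\eta\sigma_e+\kappa\sqrt d\,|\alpha(e)|\varsigma^2\big)$.*

*Proof of Theorem 3.5.* Since $|X|\le1$, the empirical mean of $X^{\otimes j}$ has mean square Frobenius error at most $1/k$. So, with probability at least $1-1/d$, the variances and third central moments in all directions, and all the eigenvalues, are accurate to $O(d^{-5/2})$. This is negligible at every threshold below.

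The classes grow with $\kappa$, so we may take $\kappa=\varepsilon d^{-1/4}$ in the first part and $\kappa=\varepsilon d^{-3/16}$ in the second. Here $\varepsilon$ is a small constant on which $c$ and $C$ do not depend. In both cases Proposition 3.6 applies and gives $c/d\le\lambda_1\le C/d$.

In the first part, $\operatorname{sd}\langle e,X\rangle\le C\varepsilon d^{-3/4}$ when $e_y=0$ and $e_t=0$. When $e_N=0$, it is at least $(c/\varepsilon-\varepsilon)d^{-3/4}$. By the min-max principle, $\lambda_d\ge2\lambda_1^{3/2}$, and all later eigenvalues are at most $\frac12\lambda_1^{3/2}$.

In the second part, $\eta\le3\kappa^2$. The subspace $\{e_y=0,\ \alpha(e)=0\}$ has codimension at most $d$. Its unit vectors have $|e_t|\le C\kappa$, so $\sigma_e\le C\omega$. Hence
$$\operatorname{sd}\langle e,X\rangle\le C\varepsilon d^{-11/16},\qquad|\mathrm m_3\langle e,X\rangle|\le C\kappa^2\omega^3=C\varepsilon^5d^{-39/16}.$$
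These vectors are quiet, so $\hat d_3\le d$.

Any subspace of codimension less than $d$ contains a unit vector $e$ with $e_N=0$. Suppose that $e$ is quiet. Then $\sigma_e\le Cd^{-11/16}$, which forces $|e_y|=o(1)$, $|\alpha(e)|=1+o(1)$ and $\varsigma\le Cd^{-11/16}$. Parts 1 and 3 of the proposition now give
$$|\mathrm m_3\langle e,X\rangle|\ge\tfrac12\varsigma^3-Cd^{-39/16}\ge(c\varepsilon^{-3}-C)\,d^{-39/16}.$$
For small $\varepsilon$ this contradicts quietness. ∎

### 3.3. Proof of Theorem 3.1

The hypersurface will be the graph of a Gaussian field $g$, and the solid will be bounded by the graph of $\psi(g)$. After averaging, we see the *density* of $g$ in the first case and the *tail* of $\psi(g)$ in the second. The first lemma makes these proportional on a window. The exponent $3/16$ comes from arranging that $\psi''$ vanishes at the center of that window.

**Lemma 3.7.** *Let $W\ge1$ and $\sigma\ge CW$. There is a $C^2$ function $\psi$ with*
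$$|\psi(0)|\le1,\qquad\tfrac12\le\psi'\le2,\qquad|\psi''|\le CW\sigma^{-4},$$
*such that $p=\bar\Phi\circ\psi^{-1}$ is log-concave, is proportional to $\varphi$ on $[\sigma-W,\sigma+W]$, and satisfies $p(\sigma)\ge e^{-\sigma^2}$.*

*Proof.* Let $\Theta=-\log\bar\Phi$, so that $\Theta'=H$ and $H'=H(H-x)>0$. The expansion $H=x+x^{-1}-2x^{-3}+O(x^{-5})$ gives $H'=1-x^{-2}+O(x^{-4})$ and $H''=O(x^{-3})$ as $x\to\infty$. We may therefore choose $x_0=\sigma+O(1/\sigma)$ with $H(x_0)^2=\sigma^2H'(x_0)$.

For $|x-x_0|\le3W$, define $\psi_0(x)=(\sigma^2+2\Theta(x)-2\Theta(x_0))^{1/2}$. This is comparable to $\sigma$, and
$$\psi_0'=\frac H{\psi_0},\qquad\psi_0''=\frac{H'\psi_0^2-H^2}{\psi_0^3}.$$
The last numerator vanishes at $x_0$, and its derivative is $H''\psi_0^2=O(1/\sigma)$. Thus $|\psi_0''|\le CW\sigma^{-4}$.

Multiply $\psi_0''$ by a continuous cutoff equal to $1$ for $|x-x_0|\le2W$ and to $0$ for $|x-x_0|\ge3W$. Integrate twice to get a function $\psi$ on $\mathbb R$ that agrees with $\psi_0$ for $|x-x_0|\le2W$. Then $\psi'=1+O(\sigma^{-2})$ everywhere, and so $\psi(0)=O(1/\sigma)$. For $|u-\sigma|\le W$ we have
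$$p(u)=\bar\Phi(x_0)\,e^{(\sigma^2-u^2)/2},$$
which gives the proportionality and the bound on $p(\sigma)$.

Finally, with $T=\psi^{-1}$, we have $(-\log p)''=H'(T)T'^2+H(T)T''$. The first term is positive. The second vanishes unless $|T-x_0|\le3W$. In that range the first term is at least $1/8$ and the second is $O(W\sigma^{-3})$. ∎

Let $g$ be the centered Gaussian field on $\mathbb R^n$ with covariance $e^{-K|y-y'|^2/2}$, where $K\ge2$. For each $y$, the vector $\Xi(y)=(g(y),K^{-1/2}\nabla g(y))$ has the standard Gaussian law $\gamma$ on $\mathbb R^{n+1}$. In the next two lemmas $n$ is any large integer.

**Lemma 3.8.** *With probability at least $1-e^{-n}$,*
$$\|D^jg(y)\|\le CK^{j/2}\sqrt{n\log K}\qquad\text{for }|y|\le2,\ j=0,1,2. \tag{3.2}$$

*Proof.* Consider the process $K^{-j/2}D^jg(y)[v,\dots,v]$, indexed by $|y|\le2$ and $|v|=1$. Its variance is at most $3$, and its canonical metric is at most $C(\sqrt K|y-y'|+|v-v'|)$. Its covering number at scale $\epsilon$ is thus at most $(C\sqrt K/\epsilon)^{2n}$. Dudley's inequality bounds the expected supremum by $C\sqrt{n\log K}$, and Gaussian concentration gives the probability (see [15]). ∎

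The next lemma says that points drawn from one realization of the field look as if each came from a fresh realization.

**Lemma 3.9.** *Let $k\le e^{n/20}$ and $K\ge100\log(kn)$. Let $\nu$ be a probability measure on $\mathbb R^n$ giving mass at most $e^{-n/2}$ to each ball of radius $1/2$. Let $0\le w(y,v)\le e^{n/8}$. Suppose that $Z=\int w(y,\Xi(y))\,d\nu$ is almost surely positive and that $\bar Z=\mathbb EZ\ge e^{-n/8}$.*

*Given $g$, draw $y_1,\dots,y_k$ independently from $Z^{-1}w(y,\Xi(y))\,d\nu$. Then the law $P$ of $(y_j,\Xi(y_j))_{j\le k}$ is within total variation distance $n^{-2}$ of $Q^{\otimes k}$, where $dQ=\bar Z^{-1}w\,d\nu\,d\gamma$.*

*Proof.* Call a configuration $(y_j,v_j)_j$ *good* if the $y_j$ are at mutual distances at least $1/2$ and all $|v_j|\le n$. Since $Q\le e^{n/4}\nu\otimes\gamma$, a $Q^{\otimes k}$-configuration is good except with probability $e^{-cn}$.

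For $x=\sqrt K(y-y')$, the cross-covariance of $\Xi(y)$ and $\Xi(y')$ has norm at most $C(1+|x|^2)e^{-|x|^2/2}$. This is at most $(kn)^{-5}$ if $|y-y'|\ge1/2$. Put $\delta=1/(kn^3)$. For a good configuration of at most $k+1$ points, the joint covariance of the $\Xi(y_j)$ is within $k(kn)^{-5}$ of the identity. Their joint density at $(v_j)$ is therefore
$$(1+O(\delta))\prod_j\gamma(v_j). \tag{3.3}$$

Fix a good configuration of $k$ points and condition on $\Xi(y_j)=v_j$ for all $j$. The points $y$ within $1/2$ of some $y_j$ contribute at most $ke^{-n/2}e^{n/8}\le\delta\bar Z$ to $Z$. For any other $y$, two applications of (3.3) show that the conditional density of $\Xi(y)$ is $(1+O(\delta))\gamma(v)$ for $|v|\le n$. The conditional law is Gaussian, with mean of norm at most $1$ and covariance at most the identity. It thus gives mass at most $e^{-n^2/4}$ to $\{|v|>n\}$. Hence
$$\mathbb E\big[Z\mid\Xi(y_j)=v_j,\ j\le k\big]\le(1+C\delta)\bar Z .$$

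The density of $P$ at this configuration is the product of $\prod_jw(y_j,v_j)$, the expression (3.3), and the conditional expectation of $Z^{-k}$. By Jensen's inequality, it is at least $1-Ck\delta$ times the density of $Q^{\otimes k}$. The total variation distance is therefore at most $Ck\delta+e^{-cn}\le n^{-2}$. ∎

*Proof of Theorem 3.1.* **The parameters.** Let $\varepsilon$ be a small absolute constant, and set
$$K=100L,\qquad W=4\sqrt L,\qquad h_*=\varepsilon\kappa,$$
$$a=\frac{\varepsilon\kappa}{K\sqrt{n\log K}},\qquad\sigma=\frac{nah_*}{1-h_*^2},\qquad h=h_*+a\sigma .$$
Then $a\sigma\le h_*$ and $\sigma^2\le\varepsilon n$. Also $\sigma\ge\varepsilon^2\kappa^2\sqrt n/(K\sqrt{\log K})$. If the constant in (3.1) is small enough in terms of $\varepsilon$, it follows that
$$WK\log K\le\varepsilon^2\kappa^2\sigma^3. \tag{3.4}$$
Since $W^2\le K$, this gives $\sigma\ge\varepsilon^{-2/3}W$, so Lemma 3.7 provides $\psi$. Condition (3.1) also gives $L\le d^{1/3}$ and $a\ge n^{-2}$.

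**The sets.** Fix a smooth radial cutoff $0\le\chi\le1$ that equals $1$ for $\frac12\le|y|\le1$ and vanishes for $|y|\le\frac14$ and for $|y|\ge2$. Define
$$f=\chi\cdot(h-ag),\qquad b=\chi\cdot(h-a\psi(g)),$$
$$U_0=\{t=f(y)\}\cap\mathbb B^d,\qquad U_1=\{t\ge b(y)\}\cap\mathbb B^d.$$
On the event (3.2),
$$\|D^2f\|,\ \|D^2b\|\le Ch+CaK\sqrt{n\log K}+CaW\sigma^{-4}Kn\log K\le C\varepsilon\kappa.$$
For the last term we used $an\le\sigma/(\varepsilon\kappa)$ and (3.4). On this event, then, both sets lie in the required classes. We will condition on it at the end.

**Averaging.** Let $\nu$ be uniform on $\mathbb B^n$. Define
$$w_0=\min\big(2,\sqrt{1+|\nabla f|^2}\big)\,\mathbf 1\{|y|^2+f^2\le1\},$$
and let $w_1$ be the length of the vertical segment of $U_1$ over $y$. Both weights are functions of $(y,\Xi(y))$, are at most $2$, and are positive near $y=0$. On the event (3.2) the cap in $w_0$ is inactive. A uniform point of $U_i$ is then obtained by drawing $y$ with weight $w_i$ and taking $t=f(y)$, or $t$ uniform on the segment, respectively.

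Let $M_i$ be the unnormalized measure of $(y,t)$ produced in this way, averaged over $g$. Use the variable $u=(h-t)/a$. On $\{|y|\ge\frac12\}\cap\mathbb B^d$,
$$dM_0=\bar J\,\varphi(u)\,d\nu\,du,\qquad dM_1=a\,p(u)\,d\nu\,du .$$
Here $\bar J\ge1$ is a constant, because $\nabla g(y)$ is independent of $g(y)$ and its law does not depend on $y$. By Lemma 3.7, $M_0$ and $M_1$ are proportional on
$$A=\{|y|\ge\tfrac12,\ |u-\sigma|\le W\}\cap\mathbb B^d.$$

**The set $A$ carries almost all the mass.** The section of $\mathbb B^d$ at level $u$ has $\nu$-measure $\beta(u)=(1-(h-au)^2)_+^{n/2}$. This function is log-concave, and our parameters give $(\log\beta)'(\sigma)=\sigma$. Hence $\varphi\beta$ and $p\beta$ are log-concave and are maximal at $\sigma$.

On the window $|u-\sigma|\le W$ we have $|t|\le2h_*$, and the logarithms of both functions have second derivative in $[-2,-1]$. For each function, the integral over the window is thus at least $c$ times the maximum. By log-concavity, the integral outside is at most $Ce^{-W^2/2}$ times the maximum.

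On the window we also have $\beta\ge e^{-C\varepsilon^2n}$, so deleting $\{|y|<\frac12\}$ removes at most half of each section. It follows that
$$M_i(A)\ge ca\,e^{-\sigma^2-C\varepsilon^2n}\ge e^{-n/8}.$$
The region $\{|y|<\frac12\}$ has $M_i$-mass at most $2^{1-n}$. After normalization, each $M_i$ therefore gives the complement of $A$ mass at most $Ce^{-8L}+2^{1-n}e^{n/8}\le(kd)^{-3}$.

**Conclusion.** The normalized measures are within $2(kd)^{-3}$ of each other. The hypotheses of Lemma 3.9 hold for both weights, so each sample is within $n^{-2}$ of the $k$-th power of its normalized measure. Conditioning on (3.2) changes each law by at most $e^{-n}$. The total distance is at most
$$2k(kd)^{-3}+2n^{-2}+2e^{-n}\le1/d. \qquad∎$$

## 4. Examples

### 4.1. A Convex Body and a Convex Hypersurface

*Proof of Theorem 3.2.* Take $\kappa=\min(\delta,1)$. The stated sample size $k$ satisfies (3.1) for large $d$. Keep $K$, $W$ and $\varepsilon$, define $g$ on $\mathbb R^d$, and set
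$$a=\frac{\varepsilon\kappa}{K\sqrt{d\log K}},\qquad\sigma=da.$$
This $\sigma$ is larger than before, so (3.4) still holds, and $\sigma^2\le\varepsilon d$. With $\psi$ from Lemma 3.7 and $\theta\in S^{d-1}$, consider
$$\{e^{ag(\theta)}\theta\}\qquad\text{and}\qquad\{r\theta:\ 0\le r\le e^{a\psi(g(\theta))-a^2}\}.$$
On the event (3.2), the Hessian computation of Subsection 3.3 puts both radial functions within $C\varepsilon\kappa$ of $1$ in $C^2$. For small $\varepsilon$, both therefore describe convex bodies.

Let $\nu$ be uniform on $S^{d-1}$. A ball of radius $1/2$ meets the sphere in a cap of angular radius at most $\pi/6$, which has mass at most $e^{-d/2}$. On the event (3.2), the sampling weights are
$$w_0=e^{(d-1)ag}\min\Big(2,\sqrt{1+a^2|\nabla_\theta g|^2}\Big),\qquad w_1=e^{d(a\psi(g)-a^2)}.$$
Their means are at least $1$ and their second moments are at most $e^{C\sigma^2}$. Capping them at $e^{d/8}$ thus removes averaged mass at most $e^{-d/10}$, and it changes nothing on the event (3.2). Lemma 3.9 applies to the capped weights with $n=d$.

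In the coordinates $x=e^{a(u-a)}\theta$, the uncapped averaged densities with respect to $d\nu\,du$ are proportional to
$$\varphi(u-a)e^{(d-1)au}\propto\varphi(u)e^{\sigma u}\qquad\text{and}\qquad p(u)e^{\sigma u}.$$
Both are log-concave, and on $|u-\sigma|\le W$ both are proportional to $\varphi(u-\sigma)$. After normalization they are within $Ce^{-W^2/2}$ of each other. We conclude as in Theorem 3.1. ∎

### 4.2. Equal Covariance Matrices

*Proof of Theorem 3.3.* For $\theta\in S^{n-1}$, let
$$\phi(\theta)=n^{-1/2}\sum_{i=1}^n\big(\cos(\sqrt n\,\theta_i)-e^{-1/2}\big).$$
The $C^2$ norm of $n^{-1/2}\phi$ is bounded. Write a uniform $\theta$ as $N/|N|$ with $N$ standard Gaussian. Expanding in $\sqrt n/|N|-1$ gives
$$\phi=n^{-1/2}\sum_i\Big(\cos N_i-e^{-1/2}+\tfrac12e^{-1/2}(N_i^2-1)\Big)+o_{\mathbb P}(1).$$
So $\phi$ converges in law to a centered Gaussian of some variance $v>0$. Since $\phi$ is $\sqrt n$-Lipschitz, it is also uniformly sub-Gaussian.

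For $(h,a)\in[\frac12,2]\times[0,3/\sqrt v]$, intersect $\mathbb B^d$ with
$$S_h=\{t\ge hn^{-1/4}\chi(y)\}\quad\text{and}\quad\Gamma_a=\big\{t=n^{-1/4}\chi(y)\big(1-an^{-1/2}\phi(y/|y|)\big)\big\}.$$
Both have curvature $O(d^{-1/4})$. Both are invariant under permutations and sign changes of the $y_i$, so their covariance matrices are determined by $\mathbb E|y|^2$ and $\operatorname{Var}t$. In both, $\{|y|<\frac12\}$ has exponentially small mass, and radial integration gives $\mathbb E|y|^2=1-\mathbb Et^2+O(1/n)$.

On $S_h$, up to an exponentially small error, $t$ has density proportional to $(1-t^2)^{n/2}$ on $t\ge hn^{-1/4}$. So $n^{3/4}(t-hn^{-1/4})$ converges, with its moments, to the exponential law of rate $h$. This gives
$$n^{1/2}\,\mathbb Et^2\to h^2,\qquad n^{3/2}\operatorname{Var}t\to h^{-2}.$$

On $\Gamma_a$, the direction $\theta$ has density proportional to $(1+o(1))(1-t^2)^{n/2}$. Regard $\frac n2\log(1-t^2)$ as a function of $\phi$. Its derivative is uniformly bounded and tends to $a$ on bounded sets. So $\phi$ converges, with its moments, to a Gaussian of mean $av$ and variance $v$. This gives
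$$n^{1/2}\,\mathbb Et^2\to1,\qquad n^{3/2}\operatorname{Var}t\to a^2v.$$

These limits also hold along convergent sequences of parameters, so they are uniform. The continuous map
$$(h,a)\mapsto\Big(n^{1/2}\big(\mathbb E_{\Gamma_a}|y|^2-\mathbb E_{S_h}|y|^2\big),\ n^{3/2}\big(\operatorname{Var}_{\Gamma_a}t-\operatorname{Var}_{S_h}t\big)\Big)$$
thus converges uniformly to $(h^2-1,\ a^2v-h^{-2})$. The first coordinate of the limit has strictly opposite signs on the two faces where $h$ is extreme. The second has strictly opposite signs on the two faces where $a$ is extreme. By the Poincaré–Miranda theorem, the map has a zero for large $n$. ∎

### 4.3. PCA and CA-PCA at a Boundary

*Proof of Proposition 3.4.* First consider the cut ball $\mathbb B^d\cap\{t\ge x/\sqrt d\}$ with $x\le1$. Each $y_i$ has variance $\mathbb E(1-t^2)/(d+1)$, and $\sqrt d\,t$ is asymptotically a standard normal conditioned to exceed $x$. Uniformly in $x$, the eigenvalue vector is therefore within $o(1/d)$ of
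$$\lambda^*=\tfrac1{d+2}(1,\dots,1,\ell,0,\dots,0),\qquad\ell=1-H'(x),$$
with $\ell$ in position $d$. The function $H$ is convex [14], so $\ell$ decreases in $x$. It equals $1-2/\pi$ at $x=0$ and is less than $0.2$ at $x=1$.

On the half-ball, $d$ times the PCA objective tends to $2/\pi$ at $m=d$ and to the smaller value $1-2/\pi$ at $m=d-1$. This proves part 1.

For part 2, let $\kappa=\delta/\sqrt d$. Compare the law of $z=(y,t)$ on $U$ with the cut ball at $x=\sqrt d\,b(0)\le0$. The volume element is $1+O(\delta^2)$. The two domains differ only within the shell $|z|^2\ge1-\kappa^2/4$ and the slab $|t-b(0)|\le\kappa/2$, which have relative volume $O(\delta)$. So the two densities, taken relative to the uniform law on $\mathbb B^d$, differ by $O(\sqrt\delta)$ in $L^2$.

Under that uniform law, unit linear functionals have variance at most $1/d$. Quadratic forms of Frobenius norm one have variance at most $2/d^2$. By Cauchy–Schwarz, the two covariance matrices of $z$ differ by $O(\sqrt\delta/d)$ in Frobenius norm.

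The covariance of $F$ has trace at most $\kappa^2/4$. Hence $T_d\le\delta^2/(4d)$, and the cross-covariance of $F$ with $z$ has Frobenius norm $O(\delta/d)$. The Hoffman–Wielandt inequality gives $d|\lambda-\lambda^*|\le\epsilon$, where $\epsilon=C\sqrt\delta+o(1)$. Substituting into (2.1),
$$dE(d)=1-\ell+O(\epsilon),\qquad dE(m)\ge2\ell-O(\epsilon)\quad(m<d).$$

For $m>d$ we have $|\lambda^{(m)}-\lambda|\le CT_d$, so $dE(m)\ge d|\lambda(m,D)-\lambda^*|-O(\epsilon)\ge1-O(\epsilon)$. To see the last inequality, use coordinate $d+1$ if $m\le d+d^{2/3}$, and the first $d-1$ coordinates otherwise. Since $\ell\ge1-2/\pi>1/3$, the minimum is at $m=d$ when $\delta$ is small.

For part 3, take $D=d$ and $b(y)=|y|^2/\sqrt d$. This domain differs from the cut ball at $x=1$ in relative volume $o(1)$, so the same comparison applies with $\epsilon=o(1)$. Now $dE(d-1)=2\ell+o(1)$ and $dE(d)=1-\ell+o(1)$, with $\ell<0.2$. Thus $E(d-1)<E(d)$. ∎

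The curvature correction in $\lambda^{(m)}$ contributes only to the error terms of this proof. What helps CA-PCA at a boundary is the penalty $2T_m$, which lowers the cutoff for $\ell$ from $1/2$ to $1/3$.

## 5. Conclusion

In large dimension and near a boundary, a better reading of the same eigenvalues enlarges the usable radius of CA-PCA by a factor of order $d^{1/4}$, and no function of the covariance matrix gains more. In codimension at most $\sqrt d$, third moments gain a further factor of order $d^{1/16}$. With polynomially many neighbors, no further calibration gains more than a logarithm beyond that.

Two questions remain. In arbitrary codimension, we have only placed the threshold for polynomially many neighbors between $cd^{-1/4}$ and $d^{-3/16}\log d$. We also do not know whether the exponent $1/3$ in Theorem 3.2 is optimal.

## Appendix A. Moment Computations

### A.1. A Third Moment Inequality

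**Lemma A.1.** *Let $Z$ have density proportional to $e^{-\Psi}$ on $\mathbb R^n$, where $\nabla\Psi(z)-z$ is $\delta$-Lipschitz and $\delta\le1/2$. If $f$ is bounded and $C^2$, with $|\nabla f|\le A_1$ and $\|D^2f\|\le A_2$, then*
$$|\mathrm m_3f(Z)|\le CA_1^2(A_2+\delta A_1).$$

*Proof.* We use stochastic localization [7] in the form given in [12]. Let $Y_t=tZ+B_t$, where $B$ is an independent Brownian motion. Given the process up to time $t$, with $Y_t=w$, the density of $Z$ is proportional to $\exp(-\Psi(z)+\langle w,z\rangle-t|z|^2/2)$. Write $\mathbb E_t$ and $\operatorname{Cov}_t$ for this law. Its Poincaré constant is at most $2/(1+t)$.

The bounded martingale $M_t=\mathbb E_tf$ converges to $f(Z)$. It has quadratic variation $|c_t|^2dt$, where $c_t=\operatorname{Cov}_t(f,Z)$. By Itô's formula,
$$\mathrm m_3f(Z)=3\int_0^\infty\operatorname{Cov}\big(M_t,|c_t|^2\big)\,dt. \tag{A.1}$$

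Put $g_t(w)=\mathbb E_t\nabla f$. Integration by parts gives
$$g_t=(1+t)c_t+\operatorname{Cov}_t(f,\nabla\Psi(Z)-Z).$$
The last vector has norm at most $2\delta A_1/(1+t)$. Since $|g_t|\le A_1$,
$$|c_t|^2=(1+t)^{-2}\big(|g_t|^2+O(\delta A_1^2)\big).$$

The derivative of $g_t$ in $w$ is $\operatorname{Cov}_t(\nabla f,Z)$, which has norm at most $2A_2/(1+t)$. So $|g_t|^2$ is Lipschitz with constant $4A_1A_2/(1+t)$. The law of $Y_t$ has Poincaré constant at most $2t^2+t$, and hence $\operatorname{sd}|g_t(Y_t)|^2\le CA_1A_2$. Finally, $\operatorname{sd}M_t\le\sqrt2A_1$. Cauchy–Schwarz in (A.1) completes the proof. ∎

**Lemma A.2.** *Let $\theta\in S^{n-1}$ have density proportional to $R^n$, where $\|R-1\|_{C^2}\le\delta\le c$. Then:*

1. *$\|f-\mathbb Ef\|_p\le CA\sqrt{p/n}$ for every $A$-Lipschitz $f$ and $p\ge1$;*
2. *$\operatorname{sd}\langle e,\theta\rangle\ge c|e|/\sqrt n$;*
3. *$|\mathrm m_3f|\le C(\delta+n^{-1/2})A^3n^{-3/2}$ whenever $\|f\|_{C^2}\le A$.*

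*Proof.* Part 1 holds because $\mathrm{Ric}-nD^2\log R\ge n/2$.

For the other parts, take $\Psi(z)=|z|^2/(2R(z/|z|)^2)$ in Lemma A.1. Then $\nabla\Psi-z$ is $C\delta$-Lipschitz, $Z/|Z|$ has the law of $\theta$, and $|Z|/\sqrt n\in[\frac12,2]$ except with probability $e^{-cn}$. Let $\tilde f(z)=\zeta(|z|/\sqrt n)f(z/|z|)$, where the smooth cutoff $\zeta$ equals $1$ on $[\frac12,2]$ and is supported in $[\frac14,3]$. Then $|\nabla\tilde f|\le CA/\sqrt n$ and $\|D^2\tilde f\|\le CA/n$. Lemma A.1 gives part 3.

For part 2, let $|e|=1$ and $f=\langle e,\theta\rangle$. Where $\zeta=1$, we have $\partial_e\tilde f=(1-\langle e,\theta\rangle^2)/|z|$. The density of $\theta$ relative to the uniform law is at most $e^{C\delta n}$, so $\langle e,\theta\rangle^2\le\frac12$ except with probability $e^{-cn}$. Thus
$$c/\sqrt n\le\mathbb E\,\partial_e\tilde f=\operatorname{Cov}(\tilde f,\partial_e\Psi)\le C\operatorname{sd}\tilde f.$$
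Since $\operatorname{sd}\tilde f$ and $\operatorname{sd}f$ differ by an exponentially small amount, part 2 follows. ∎

The rest of this appendix proves Proposition 3.6.

### A.2. The Region

In the coordinates $z=(y,t)$, the volume element of $U$ is $J=\det(I+DF^TDF)^{1/2}$. The matrix $DF$ has rank at most $\min(D-d,d)$. For $|z|\le2$, it follows that
$$1\le J\le e^{Cd\kappa^2},\qquad|\nabla\log J|\le C\kappa^2\min(D-d,d)\le C\eta\sqrt d. \tag{A.2}$$

Flatten the boundary by the volume-preserving substitution $s=t-b_0(y)$, where $b_0=b-b(0)$. The parameter domain lies in $\mathbb B^d$ and contains $\{\kappa/2\le t\le\kappa,\ |y|^2\le1-2\kappa^2\}$. The density of $z$ is therefore at most $e^{Cd\kappa^2}$ times the uniform density on $\mathbb B^d$. Under the uniform law, $|t|>x$ has probability at most $2e^{-dx^2/2}$.

For a suitable absolute $C_0$, the event $|s|>C_0\kappa$ thus has probability at most $e^{-d\kappa^2}\le e^{-d^{1/3}}$. This is negligible in all our estimates, so we restrict to
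$$s\in\mathcal I=[\max(b(0),-C_0\kappa),\ C_0\kappa].$$

We may now write $X=(y,G(y,s))$, where $G-(s,0)=(b_0,F)$ has $C^2$ norm $O(\kappa)$ on $\mathbb B^n\times\mathcal I$. In particular $|G|^2-s^2-2sb_0$ has $C^2$ norm $O(\kappa^2)$. For fixed $s$, the region $|y|^2+|G|^2\le1$ is star-shaped. Implicit differentiation shows that its radial function $R(\theta,s)$ satisfies
$$\|R(\cdot,s)-1\|_{C^2}\le C\kappa^2,\qquad|R_s|+|\nabla_\theta R_s|\le C\kappa,\qquad R_{ss}=-1+O(\kappa^2). \tag{A.3}$$

Until Subsection A.5 we omit the factor $J$ and use normalized Lebesgue measure in $(y,s)$. Then $y=\varrho R(\theta,s)\theta$, where $\varrho$ has density $n\varrho^{n-1}$ on $[0,1]$ and is independent of $(\theta,s)$. The pair $(\theta,s)$ has density proportional to $e^{-V}$, with $V=-n\log R$.

Let $\mathbb E_s$ denote conditional expectation given $s$. Lemma A.2 applies to each conditional law, with $\delta=C\kappa^2$. For any $C^1$ function $\phi(\theta,s)$,
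$$\frac d{ds}\mathbb E_s\phi=\mathbb E_s\,\partial_s\phi-\operatorname{Cov}_s(\phi,\partial_sV),\qquad\operatorname{sd}_s(\partial_sV)\le C\kappa\sqrt n. \tag{A.4}$$
In particular, the covariance is at most $C\kappa$ times the Lipschitz constant of $\phi$ in $\theta$.

### A.3. The Boundary Coordinate

Write the density of $s$ on $\mathcal I$ as $e^{-v}$. By (A.3) and (A.4),
$$|v'|=|\mathbb E_s\partial_sV|\le Cn\kappa,\qquad v''=\mathbb E_s\partial_s^2V-\operatorname{Var}_s(\partial_sV)=n(1+O(\kappa^2)).$$
So $s$ is log-concave and $\varsigma\le C/\sqrt n$.

Let $s_*$ minimize $v$, and put $q=|v'(s_*)|$. The interval $\mathcal I$ is much longer than $n^{-1/2}$, and $v(s)-v(s_*)\le q|s-s_*|+n|s-s_*|^2$. The density is therefore at most $C(q+\sqrt n)$. Hence
$$\varsigma\ge\frac c{q+\sqrt n}\ge\frac c{\kappa d}.$$

If $\varsigma\sqrt n$ is small, then $q/\sqrt n$ is large and $s_*$ is an endpoint. The variable $x=q|s-s_*|$ then has density proportional to $e^{-x-r(x)}$ on $[0,q|\mathcal I|]$, with $0\le r(x)\le nx^2/q^2$. As $q/\sqrt n\to\infty$, its moments converge to those of the standard exponential law, which has $\operatorname{sd}=1$ and $\mathrm m_3=2$. This proves part 1.

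### A.4. Linear Functionals

Let $f(\theta,s)$ be the value of $\langle e,X\rangle$ at $\varrho=1$, and put $\beta=|e_y|+\kappa$. By (A.3),
$$f=\langle e_y,\theta\rangle+e_ts+f_0,$$
where $f_0$ has $C^1$ norm $O(\kappa)$ and $C^2$ norm $O(\beta)$. Define $\alpha=\alpha(e)=\mathbb E\,\partial_sf$. This is linear in $e$ and equals $e_t+O(\kappa)$.

Let $M(s)=\mathbb E_sf$ and $w(s)=\operatorname{Var}_sf$, and abbreviate
$$B=\beta/\sqrt n,\qquad S=|\alpha|\varsigma,\qquad\xi=\kappa\sqrt n\,\varsigma.$$
Note that $\xi\le C\kappa$ and $S+B\le C\sigma_e$.

By (A.4), $\mathbb E_s\partial_sf$ has derivative $O(\beta)$ on an interval of length $O(\kappa)$. It therefore equals $\alpha+O(\beta\kappa)$. Two more applications of (A.4), together with part 1 of Lemma A.2, give
$$M'=\alpha+O(\beta\kappa),$$
$$w'=2\operatorname{Cov}_s(f,\partial_sf)-\operatorname{Cov}_s\big((f-M)^2,\partial_sV\big)=O(B^2\kappa\sqrt n).$$
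Since $s$ is log-concave, it follows that
$$\|M-\mathbb EM-\alpha(s-\mathbb Es)\|_6\le CB\xi,\qquad\operatorname{sd}(w)\le CB^2\xi. \tag{A.5}$$

We have $\operatorname{Var}f=\operatorname{Var}M+\mathbb Ew$. By (A.5), $\operatorname{sd}M\ge|e_t|\varsigma-C\omega$. By parts 1 and 2 of Lemma A.2, $\sqrt w\ge c|e_y|/\sqrt n-C\omega$ and $\|f-M\|_6\le CB$. Therefore
$$\operatorname{sd}f+\omega\ge c\sigma_e,\qquad\|f-\mathbb Ef\|_6\le C\sigma_e. \tag{A.6}$$

For the third moment, conditioning on $s$ gives
$$\mathrm m_3f=\mathrm m_3M+3\operatorname{Cov}(M,w)+\mathbb E\big[\mathbb E_s(f-M)^3\big].$$
By (A.5), the first term is $\alpha^3\mathrm m_3(s)+O(S^2B\xi+B^3\xi^3)$, and the second is $O((S+B\xi)B^2\xi)$. By part 3 of Lemma A.2, the third is $O(\eta B^3)$. Since $\xi^2\le C\eta$, we obtain
$$|\mathrm m_3f-\alpha^3\mathrm m_3(s)|\le C\sigma_e^2(\eta\sigma_e+\xi S). \tag{A.7}$$

### A.5. Restoring the Volume Element

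It remains to account for $\varrho$ and $J$. First, $|\langle e,X\rangle-f|\le C\beta(1-\varrho)$, and the $L^6$ norm of this quantity is at most $C\beta/n\le C\eta\sigma_e$.

Next, by (A.2), $\log J$ is $C\eta\sqrt n$-Lipschitz in each of $\varrho$, $\theta$ and $s$. We bound its fluctuation in $L^p$ in three steps.

* Replacing $\varrho$ by $1$ costs $Cp\eta/\sqrt n$.
* Averaging over $\theta$ then costs $C\sqrt p\,\eta$, by Lemma A.2.
* The resulting function of $s$ is $C\eta\sqrt n$-Lipschitz by (A.4), so averaging over $s$ costs $Cp\eta$.

Thus $\|\log J-\mathbb E\log J\|_p\le Cp\eta$ for all $p\ge1$. For $\eta\le c$, summing the exponential series gives $\|J/\mathbb EJ-1\|_2\le C\eta$.

Let $\mathbb E_U$ denote expectation with the factor $J$ included. By Cauchy–Schwarz and (A.6),
$$\big|\mathbb E_U(\langle e,X\rangle-\mathbb Ef)^j-\mathbb E(f-\mathbb Ef)^j\big|\le C\eta\sigma_e^j,\qquad j=1,2,3.$$
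So the variance and third central moment of $\langle e,X\rangle$ on $U$ differ from those of $f$ by $O(\eta\sigma_e^2)$ and $O(\eta\sigma_e^3)$. For small $\eta$, parts 2 and 3 of Proposition 3.6 follow from (A.6) and (A.7). ∎

## References

[1] E. Aamari, C. Aaron and C. Levrard, *Minimax boundary estimation and estimation with boundary*, arXiv:2108.03135.

[2] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

[3] Z. Bi and P. Lafaye de Micheaux, *Manifold dimension estimation via local graph structure*, arXiv:2510.15141.

[4] K. M. Carter, A. O. Hero and R. Raich, *De-biasing for intrinsic dimension estimation*, IEEE Workshop on Statistical Signal Processing, 2007.

[5] S. Chatterjee, *Fluctuations of eigenvalues and second order Poincaré inequalities*, Probab. Theory Related Fields 143 (2009).

[6] R. Eldan, *A polynomial number of random points does not determine the volume of a convex body*, arXiv:0903.2634.

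[7] R. Eldan, *Thin shell implies spectral gap up to polylog via a stochastic localization scheme*, Geom. Funct. Anal. 23 (2013).

[8] K. Fukunaga and D. R. Olsen, *An algorithm for finding intrinsic dimensionality of data*, IEEE Trans. Comput. C-20 (1971).

[9] A. C. Gilbert and K. O'Neill, *CA-PCA: Manifold dimension estimation, adapted for curvature*, arXiv:2309.13478.

[10] A. Hickok, V. Galanti, O. Al Dalahmah and A. J. Blumberg, *Boundary detection for high-dimensional point clouds*, arXiv:2610.23590.

[11] J. Kim, A. Rinaldo and L. Wasserman, *Minimax rates for estimating the dimension of a manifold*, arXiv:1605.01011.

[12] B. Klartag and E. Putterman, *Spectral monotonicity under Gaussian convolution*, Ann. Fac. Sci. Toulouse Math. 32 (2023).

[13] U. Lim, H. Oberhauser and V. Nanda, *Tangent space and dimension estimation with the Wasserstein distance*, arXiv:2110.06357.

[14] M. R. Sampford, *Some inequalities on Mill's ratio and related functions*, Ann. Math. Statist. 24 (1953).

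[15] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[16] H.-T. Wu and N. Wu, *When locally linear embedding hits boundary*, arXiv:1811.04423.
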